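# On the Sparseness of Consistent Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart (2003) showed that, for universal kernels, non-atomic inputs and slowly vanishing regularization, the fraction of support vectors of a support vector machine (SVM) is asymptotically at least the Bayes risk. This bound was later doubled. We determine what remains of these results, for SVMs without offset, when the conditions on the regularization are replaced by consistency.

We first construct one universal kernel on $[0,1]^d$ whose maximal margin classifier is consistent for all distributions with bounded, piecewise continuous class densities, and whose fraction of support vectors tends to the Bayes risk itself. No SVM can achieve a smaller limit. We then show that no universally consistent L1-SVM, whatever its sequences of universal kernels and regularization parameters, improves on the factor two throughout this class. Finally, for every convex admissible loss, universal consistency for the risk of that loss implies Steinwart's lower bounds for all distributions.

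**Keywords:** Computational learning theory, Support vector machines, Sparseness, Universal consistency, Maximal margin classifier

## 1. Introduction

Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and let $T=((x_1,y_1),\dots,(x_n,y_n))$ be drawn independently from a distribution $P$ on $X\times Y$. We write $\eta(x):=P(1|x)$ and denote the Bayes risk by $\mathcal R_P:=\int\min\{\eta,1-\eta\}\,dP_X$. A classifier is *consistent* for $P$ if its misclassification risk tends to $\mathcal R_P$ in probability. It is *universally consistent* if this holds for every $P$. We study the decision functions

$$f_{T,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i)),\tag{1}$$

where $H$ is the reproducing kernel Hilbert space (RKHS) of a kernel $k$. The losses $(1-yt)_+$ and $(1-yt)_+^2$ give the L1-SVM and the L2-SVM. By $f_{T,0}$ we mean the *maximal margin classifier*, the function of least norm with $y_if(x_i)\ge1$ for all $i$. Each of these functions has the form $\sum_i\beta_ik(x_i,\cdot)$, and its *support vectors* are the samples with $\beta_i\ne0$.

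Suppose that $k$ is universal, $P_X$ has no atoms, and $\lambda=\lambda_n$ tends to zero slowly. Steinwart (2003) proved that the fraction of support vectors is then asymptotically at least $\mathcal R_P$, and at least $P_X(0<\eta<1)$ for differentiable losses. For the L1-SVM, Steinwart (2004) raised the first bound to $2\mathcal R_P$ and showed that the Gaussian kernel attains it under further assumptions on $P$. Bartlett and Tewari (2007) obtained sharp limits for a larger family of losses.

The conditions on $\lambda_n$ in these results are close to the known sufficient conditions for consistency, as Steinwart (2003) points out. This suggests that learning alone might force the bounds. We show that the answer depends on which distributions have to be learned. Call a sample *mislabelled* if $y_i(2\eta(x_i)-1)<0$. Informally, our first result (Theorem 2) is:

> *There is a universal kernel on $[0,1]^d$ whose maximal margin classifier is consistent whenever the class densities are bounded and piecewise continuous. Its fraction of support vectors tends to $\mathcal R_P$. Outside $\{\eta=1/2\}$, and up to $o(n)$ exceptions, its support vectors are exactly the mislabelled samples.*

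The same holds for the L1-SVM and the L2-SVM with small enough $\lambda_n$. So the original bound $\mathcal R_P$ is attained by a consistent machine, and both stronger bounds fail for it. Our other two results (Theorems 3 and 4) are lower bounds. They allow the universal kernel to depend on $n$ and put no condition on $\lambda_n$:

> *A universally consistent L1-SVM obeys the bound $2\mathcal R_P-\varepsilon$ for all non-atomic marginals in a dense open set. An SVM with a convex admissible loss $L$ that is universally consistent for the $L$-risk obeys the bounds of Steinwart (2003) for every distribution.*

Interpolating classifiers have mostly been studied at the opposite extreme of sparseness. In the overparameterized models of Muthukumar et al. (2021), Hsu et al. (2021) and Kaushik et al. (2023), every sample is a support vector. In fixed dimension, interpolation with the Laplace kernel is inconsistent (Rakhlin and Zhai, 2019), while Haas et al. (2023) obtain consistent interpolation from $n$-dependent kernels with narrow spikes. We borrow from them the idea of absorbing noise in spikes. Spikes alone, however, make essentially every sample in a noisy region a support vector, and the main purpose of our construction is to prevent this.

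Section 2 fixes notation, explains the ideas and states the results. Subsections 3.1–3.3 treat the example, and Subsections 3.4–3.6 prove the lower bounds.

## 2. Consistency and the Number of Support Vectors

### 2.1 Kernels, Losses, and Known Bounds

A continuous kernel is *universal* if its RKHS is dense in $C(X)$. The functions $k(x,\cdot)$, $x\in X$, are then linearly independent (Steinwart, 2003, Lemma 1). Hence the minimal number $\#SV(f)$ of terms in a kernel expansion of $f$ is the number of distinct points with non-zero total coefficient.

Let $\overline{\mathbb R}:=[-\infty,\infty]$ carry the metric $\bar d(s,t):=|\tanh s-\tanh t|$. A *loss* is a continuous map $L:Y\times\overline{\mathbb R}\to[0,\infty]$ that is finite on $Y\times\mathbb R$. All our losses are convex in the second variable, and $\partial L$ denotes the subdifferential in that variable. Put

$$C_L(\alpha,t):=\alpha L(1,t)+(1-\alpha)L(-1,t),$$

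and let $F_L^*(\alpha)\subset\overline{\mathbb R}$ be the set of minimizers of $C_L(\alpha,\cdot)$. The loss is *admissible* if, for $\alpha\neq1/2$, all elements of $F_L^*(\alpha)$ are non-zero and have the sign of $2\alpha-1$.

We use the following facts from Steinwart (2003) about convex admissible losses.

* **(F1)** The coefficients of $f_{T,\lambda}$ can be chosen with $2n\lambda\beta_i\in-\partial L(y_i,f_{T,\lambda}(x_i))$ (Remark 32).
* **(F2)** We have $\partial L(1,0)\subset(-\infty,0)$ and $\partial L(-1,0)\subset(0,\infty)$. For $0<\alpha<1$ the set $F_L^*(\alpha)$ is a compact real interval, and it is a point for all but countably many $\alpha$ (Lemmas 19 and 20).
* **(F3)** If the $L$-risks $\mathbb E_PL(y,f_n(x))$ tend to their infimum over all measurable functions, then $\bar d(f_n(x),F_L^*(\eta(x)))\to0$ in $P_X$-probability (Theorem 22).

To state the bound of that paper, let $X_{cont}$ be the set of non-atoms of $P_X$, and put

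$$Z_y:=\{t\in\mathbb R:0\in\partial L(y,t)\},\qquad S:=\{(x,y)\in X_{cont}\times Y:F_L^*(\eta(x))\cap Z_y=\emptyset\}.$$

The number $\mathcal S_{L,P}$ is $P(S)$, increased by $\frac12P_X(X_{cont}\cap\{\eta=1/2\})$ if $F_L^*(1/2)$ meets both $Z_1$ and $Z_{-1}$. Theorem 9 of Steinwart (2003) bounds the asymptotic fraction of support vectors from below by $\mathcal S_{L,P}$, for a fixed universal kernel and slowly vanishing $\lambda_n$. For non-atomic $P_X$ we have $\mathcal S_{L,P}\ge\mathcal R_P$, and $\mathcal S_{L,P}\ge P_X(0<\eta<1)$ if $L$ is differentiable.

One bound needs no condition on $\lambda$. If $P_X$ is non-atomic, the leave-one-out argument (Vapnik, 1998) gives

$$\mathbb E\,\#SV(f_{T,\lambda})\ge n\mathcal R_P\qquad\text{for all }\lambda\ge0.\tag{2}$$

Indeed, a sample with $\beta_i=0$ is classified correctly, and deleting its loss term or constraint does not change the solution. The solution of the reduced problem is independent of $(x_i,y_i)$, so $\Pr(\beta_i=0)\le1-\mathcal R_P$.

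### 2.2 Towards the Proofs: Amplified Fluctuations and a Category Argument

Consider a small cube on which the decision function is a free constant $b$ plus one spike per sample. Maximizing the margin amounts to minimizing $\sum_i(1-y_ib)_+^2$. If both labels occur, $b$ is the mean label. Then $|b|<1$, and every sample is a support vector.

To move $b$ out of $[-1,1]$, we shift the function by $+u$ and $-u$ on two small subsets, with $u$ very large. The negative samples of the first subset now pull $b$ down, and the positive samples of the second pull it up, each with force about $u$. The majority wins, and $b$ becomes large with the correct sign. We obtain $u$ by amplifying the random difference between the mean labels of two further subsets.

A fixed kernel has to do this at all scales, and the mechanism fails on a cube once its spikes become crowded. We arrange that only one cube is in this state at any sample size.

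For the lower bounds, suppose that a machine can fit a positive fraction of the samples individually. It then makes errors when the marginal is replaced by a weakly close discrete measure. Baire's theorem shows that this is incompatible with universal consistency for most marginals. To reach all marginals we add up the decision functions of independent training sets. This transfers overfitting from $n$ samples to a large multiple of $n$ samples, where it can be ruled out.

### 2.3 Results and Consequences

**Definition 1** *A distribution on $[0,1]^d\times Y$ is* piecewise continuous *if the measures $P(\cdot\times\{y\})$ have bounded Lebesgue densities $p_y$ with the following property. For almost every $x$, each $p_y$ is either continuous and positive at $x$, or zero on a neighbourhood of $x$.*

**Theorem 2** *For every $d\ge1$ there are a universal kernel on $[0,1]^d$ and numbers $\lambda_n^*>0$ with the following property. Let $L$ be the hinge or the squared hinge loss, let $0\le\lambda_n\le\lambda_n^*$, and let $P$ be piecewise continuous. Then, in probability,*

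1. *the misclassification risk of $f_{T,\lambda_n}$ tends to $\mathcal R_P$;*
2. *$\#SV(f_{T,\lambda_n})/n\to\mathcal R_P$;*
3. *all but $o(n)$ of the samples with $\eta(x_i)\ne1/2$ are support vectors if and only if they are mislabelled.*

By (2), the limit in the second assertion cannot be lowered for any of these distributions.

In the next two theorems $X$ is any compact metric space, $(k_n)$ is any sequence of universal kernels, and $(\lambda_n)$ is any positive sequence. We write $f_T$ for the solution of (1) with $k_n$ and $\lambda_n$. Sets of marginals carry the topology of weak convergence.

**Theorem 3** *Let $L$ be the hinge loss and suppose that $f_T$ is universally consistent. For every $\varepsilon>0$ there is a dense open set $\mathcal U_\varepsilon$ of probability measures on $X$ such that*

$$\limsup_{n\to\infty}\ \mathbb E\big(2\mathcal R_P-\#SV(f_T)/n\big)_+\le\varepsilon$$

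*for all $P$ whose marginal is non-atomic and belongs to $\mathcal U_\varepsilon$.*

**Theorem 4** *Let $L$ be convex and admissible. Suppose that, for every $P$,*

$$\mathbb E\int\bar d\big(f_T(x),F_L^*(\eta(x))\big)\,P_X(dx)\to0.\tag{3}$$

*Then, for every $P$ and $\varepsilon>0$,*

$$\Pr\big(\#SV(f_T)\ge(\mathcal S_{L,P}-\varepsilon)n\big)\to1.$$

*For the hinge loss and non-atomic $P_X$, the number $\mathcal S_{L,P}$ may be replaced by $2\mathcal R_P$.*

By (F3), condition (3) holds whenever the $L$-risk of $f_T$ tends to its infimum in probability. It also holds under the assumptions of Theorem 9 of Steinwart (2003), by Proposition 35 there. Thus Theorem 4 contains that theorem.

**Example 1** Let the class densities be Gaussians restricted to the cube. With slowly vanishing regularization, the L2-SVM has $n-o(n)$ support vectors for every universal kernel. With the kernel and parameters of Theorem 2 it is still consistent, but has only $(\mathcal R_P+o(1))n$ support vectors. Moreover, the leave-one-out bound for the maximal margin classifier is asymptotically exact, although this classifier fits every noisy label.

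**Example 2** On $[0,1]^d$, each $\mathcal U_\varepsilon$ contains a marginal with a positive continuous density. Take $\eta\equiv3/4$ and let $c<2$. Theorem 3 shows that no universally consistent L1-SVM satisfies $\limsup_n\mathbb E\,\#SV(f_T)/n\le c\,\mathcal R_P$ for all piecewise continuous $P$. If consistency is required only on this class, Theorem 2 achieves $c=1$.

**Remark 5** The kernel of Theorem 2 is built for the purpose, and we claim neither smoothness nor rates for it. We do not know whether universal consistency for the misclassification risk alone gives the bound $2\mathcal R_P$ for *every* non-atomic marginal.

## 3. Proofs

### 3.1 Construction of the Kernel

Let $X=[0,1]^d$, and write $|\cdot|$ for volume. For $\varphi\in C(X)$, let $Z(\varphi)$ be the closed set of points at which $\varphi$ is not locally constant. Call $\varphi$ *flat* if $|Z(\varphi)|=0$.

The flat functions form an algebra containing the constants and all rescaled Cantor functions of one coordinate. By the Stone–Weierstrass theorem, there are flat functions $\xi_1,\xi_2,\dots$, bounded by $1$, whose span is dense in $C(X)$. Products of rescaled Cantor functions also give, for each cube, flat $[0,1]$-valued functions that vanish outside its interior and equal $1$ on as large a proportion of it as we wish.

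**Cells and features.** We recursively build a list $C_1,C_2,\dots$ of closed dyadic cubes, called *cells*, and integers $n_1<n_2<\cdots$. We start with $C_1:=X$, of generation $1$, and $n_1:=100$. Step $r$ treats $C:=C_r$. Let $g$ be its generation and put $N=N_C:=n_r$.

(a) Cut $C$ into congruent dyadic cubes of volume at most $N^{-3}$, called *tiles*, whose number is divisible by $2^{g+3}$. Group them into five *strata*: four sets $A_+,A_-,D_+,D_-$ of volume $2^{-g-3}|C|$ each, and the remainder $B$. Write $A:=A_+\cup A_-$ and $D:=D_+\cup D_-$.

For each tile $Q$ choose a flat $e_Q:X\to[0,1]$ that vanishes outside the interior of $Q$ and satisfies $|\{e_Q=1\}|\ge(1-N^{-3})|Q|$. For a union $W$ of tiles put $e_W:=\sum_{Q\subset W}e_Q$. The *features* of $C$ and their *ranks* are as follows.

| Rank | Features |
|---|---|
| $3g-2$ | $\varphi_1:=e_{A\cup B}$, $\quad\varphi_2:=e_C$, $\quad\varphi_3:=e_{A_+}-e_{A_-}+N^{-4}e_{D_+}$ |
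| $3g-1$ | $e_Q$ for the tiles $Q\subset A\cup B$ |
| $3g$ | $e_Q$ for the tiles $Q\subset D$ |

(b) Let $Z$ be the union of the sets $Z(\varphi)$ over the features of $C_1,\dots,C_r$ and over $\xi_1,\dots,\xi_{g+2}$. This is a closed null set. Cut $C$ into smaller congruent dyadic cubes, its *children*, so finely that those meeting $Z$ have total volume at most $2^{-g}|C|$. Call the other children *clean*. Append all children to the list as cells of generation $g+1$.

(c) Choose $n_{r+1}\ge n_r^2$ so that $n_{r+1}2^{-h}|C'|\ge r$ for every cell $C'$ listed so far, where $h$ is the generation of $C'$.

We also regard $\xi_j$ as a feature, of rank $3j$. All features are bounded by $1$, and each rank has finitely many. Finally, define the continuous function

$$\rho:=1+\sum_CN_C^{-4}e_{D(C)},\qquad1\le\rho\le2.$$

**Quantities attached to a sample size.** For $n>n_2$, define $r$ by $n_r<n\le n_{r+1}$, and let $g=g(n)$ be the generation of $C_r$. Both $r$ and $g$ tend to infinity with $n$.

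A cell is *active* if it was listed before step $r$ and has index greater than $r$. The active cells have generation $g$ or $g+1$, and together with $C_r$ they partition $X$ up to a null set. Each of their strata $W$ satisfies

$$n|W|\ge(r-1)/8.\tag{4}$$

Moreover, $N_C\ge n$ if $C$ is active or a child of $C_r$.

Let $M=M_n$ be the largest $N_C$ among the cells of generation at most $g+1$, and put $\tau:=M^{-6}$. Let $\mathcal F_n$ be the family of features of rank at most $3g+3$.

Define $\Gamma(x_1,\dots,x_n)$ as the largest $\ell_\infty\to\ell_1$ norm of the inverse of a non-singular square submatrix of $(\varphi(x_i))_{i\le n,\,\varphi\in\mathcal F_n}$, or as $0$ if there is none. This function is finite and measurable. Hence there is a number $\Gamma_n\ge1$ such that $\{\Gamma>\Gamma_n\}$ has Lebesgue measure at most $n^{-n}$ in $X^n$.

**Weights.** We choose a decreasing positive sequence $(a_j)$, write $a_\varphi:=a_{\operatorname{rank}\varphi}$, and require

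$$\sum_{\operatorname{rank}\varphi>j}a_\varphi\le\frac{a_j}{M_n^{12}\Gamma_n}\qquad\text{whenever }j\ge3g(n)-2.\tag{5}$$

For each $j$, only finitely many $n$ occur in (5). Since $M_n$ and $\Gamma_n$ do not depend on the weights, the weights can be chosen recursively. Now put

$$k(x,x'):=\frac1{\rho(x)\rho(x')}\sum_\varphi a_\varphi\varphi(x)\varphi(x'),\qquad\lambda_n^*:=\frac{\tau^2a_{3g+3}}{4n^2},$$

with $\lambda_n^*:=1$ for $n\le n_2$. The series converges uniformly, and the RKHS contains every $\xi_j/\rho$. Therefore $k$ is universal.

### 3.2 The Solution on an Active Cell

Let $E_n$ be the event that $\Gamma(x_1,\dots,x_n)\le\Gamma_n$ and that there are distinct tiles $Q_1,\dots,Q_n$, belonging to active cells or to children of $C_r$, with $e_{Q_i}(x_i)=1$. If the density of $P_X$ is bounded by $K$, then

$$\Pr(E_n^c)\le(K/n)^n+Kn^{-2}+Kn^{-1}\to0.\tag{6}$$

Throughout this subsection we assume that $E_n$ occurs.

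Write $f:=f_{T,\lambda_n}=\sum_i\beta_ik(x_i,\cdot)$, $c_i:=\beta_i/\rho(x_i)$ and $F:=\rho f$. Then

$$F=\sum_\varphi w_\varphi\varphi,\qquad w_\varphi:=a_\varphi\sum_ic_i\varphi(x_i),\qquad\|f\|_H^2=\sum_\varphi w_\varphi^2/a_\varphi.\tag{7}$$

In particular, the spike at $x_i$ has height $v_i:=w_{e_{Q_i}}=a_{e_{Q_i}}c_i$.

The first lemma bounds the coefficients independently of the weights.

**Lemma 6** *We have $y_ic_i\ge0$ and $y_iF(x_i)\ge\rho(x_i)-2\tau$ for all $i$, and $y_iF(x_i)\le\rho(x_i)$ if $c_i\ne0$. Furthermore,*

$$\sum_{\varphi\notin\mathcal F_n}|w_\varphi|\le\tau,\qquad\sum_{\varphi\in\mathcal F_n}|w_\varphi|\le3\Gamma_n.$$

**Proof** The sign condition and the upper bound for $y_iF(x_i)$ are the usual optimality conditions.

Put $a:=a_{3g+3}$. The function $\rho^{-1}\sum_iy_i\rho(x_i)e_{Q_i}$ interpolates the labels and has squared norm at most $4n/a$. Comparison with it gives $\|f\|_H^2\le4n/a$ and

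$$\sum_iL(y_i,f(x_i))\le4n^2\lambda_n/a\le\tau^2.$$

Hence $y_if(x_i)\ge1-\tau$, which is the required lower bound.

By (7) we have $a\sum_ic_i^2\le4n/a$, so $\sum_i|c_i|\le2n/a$. Then (5) bounds the sum over $\varphi\notin\mathcal F_n$ by $2nM^{-12}\le\tau$.

For the last bound, let $U$ be the matrix $(\varphi(x_i))$ with rows $\{i:c_i\ne0\}$ and columns $\mathcal F_n$. It has full row rank because of the columns $e_{Q_i}$. Let $\Lambda:=\operatorname{diag}(a_\varphi)$, $w:=(w_\varphi)_{\varphi\in\mathcal F_n}$ and $z:=Uw$. The bounds already proved give $\|z\|_\infty\le3$, and (7) gives $w=\Lambda U^\top(U\Lambda U^\top)^{-1}z$.

We now use a classical property of weighted least squares (see Ben-Tal and Teboulle, 1990). For any vector $h$, the Cauchy–Binet formula gives

$$\det\big((U+tzh^\top)\Lambda U^\top\big)=\sum_J\det(U_J+tzh_J^\top)\,\det\Lambda_J\,\det U_J,$$

where $J$ runs over the column sets of non-singular maximal square submatrices. Differentiating at $t=0$ yields

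$$h^\top w=\sum_J\pi_J\,h_J^\top U_J^{-1}z,\qquad\pi_J:=\frac{(\det U_J)^2\det\Lambda_J}{\det(U\Lambda U^\top)}.$$

The $\pi_J$ are positive and sum to one. So $w$ is a convex combination of the vectors $U_J^{-1}z$, extended by zeros, and $\|w\|_1\le3\Gamma_n$. ∎

Fix a clean active cell $C$. Put $N:=N_C\in[n,M]$ and $\delta:=N^{-6}\ge\tau$. The features of the ancestors of $C$ are constant on $C$, and the cells listed after $C$ contribute at most $2N^{-8}$ to $\rho$. Hence there is a number $\rho_C\in[1,2]$ such that every sample in a stratum $W$ of $C$ satisfies $\rho_W\le\rho(x_i)\le\rho_W+\delta$, where

$$\rho_{A_\pm}=\rho_B:=\rho_C,\qquad\rho_{D_\pm}:=\rho_C+N^{-4}.$$

Let $m_W^+$ and $m_W^-$ be the numbers of positive and negative samples in $W$, and define

$$G_W(t):=m_W^+(\rho_W-t)_+-m_W^-(\rho_W+t)_+.$$

**Lemma 7** *Put $u:=w_{\varphi_3}$. There are numbers $t_W$ and $b$ with*

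$$t_{D_+}=t_{D_-}+N^{-4}u,\qquad t_B=b=t_{D_-}+w_{\varphi_1},\qquad t_{A_\pm}=b\pm u$$

*that have the following properties.*

1. *If $Q\subset W$ is a tile and $e_Q(x)=1$, then $|F(x)-t_W-w_{e_Q}|\le2\delta$.*
2. *A sample in $W$ is a support vector if $y_it_W<\rho_W-4\delta$, and it is not one if $y_it_W>\rho_W+4\delta$.*
3. *With $G(t):=G_B(t)+G_{A_+}(t+u)+G_{A_-}(t-u)$, we have*
$$|G_{D_+}(t_{D_+})|,\ \ |G_{D_-}(t_{D_-})|,\ \ |G(b)|\ \le\ 5N^{-5}.$$

**Proof** Let $j,j+1,j+2$ be the ranks of the features of $C$, so that $j\ge3g-2$. Lemma 6, applied to the heights $v_i$, gives

$$\sum_{x_i\in C}|c_i|\le\frac{3\Gamma_n}{a_{j+2}},\qquad\sum_{x_i\in A}|c_i|\le\frac{3\Gamma_n}{a_{j+1}}.\tag{8}$$

The features of descendants of $C$ vanish outside $C$. By (5), (7) and (8), they contribute at most $3M^{-12}\le\delta$ to $F$. The features outside $\mathcal F_n$ also contribute at most $\delta$. Every other feature that does not belong to $C$ is constant on $C$: it vanishes there, or belongs to an ancestor, or is one of $\xi_1,\dots,\xi_{g+1}$. Let $t_{D_-}$ be the sum of these constant contributions and $w_{\varphi_2}$. This proves the first assertion.

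For a sample in $W$, Lemma 6 now gives $y_iv_i\ge0$ and $y_i(t_W+v_i)\ge\rho_W-4\delta$. If $v_i\ne0$, it also gives $y_i(t_W+v_i)\le\rho_W+4\delta$. This implies the second assertion, as well as

$$|y_iv_i-(\rho_W-y_it_W)_+|\le4\delta.\tag{9}$$

Finally, (7) for $\varphi_1,\varphi_2,\varphi_3$ reads

$$\sum_{A\cup B}c_i=\frac{w_{\varphi_1}}{a_j},\qquad\sum_Dc_i=\frac{w_{\varphi_2}-w_{\varphi_1}}{a_j},\qquad\sum_{D_+}c_i=N^4\Big(\frac u{a_j}-\sum_{A_+}c_i+\sum_{A_-}c_i\Big).$$

Multiply the first identity by $a_{j+1}$ and the other two by $a_{j+2}$. By (5), (8) and Lemma 6, the sums of $v_i$ over $A\cup B$, $D$ and $D_+$ are at most $3M^{-12}$, $3M^{-12}$ and $6M^{-8}$ in absolute value. So the sums over $A\cup B$, $D_+$ and $D_-$ are each at most $\delta$ in absolute value. The third assertion follows from (9), since $4n\delta+\delta\le5N^{-5}$. ∎

**Lemma 8** *We have $|b|>\rho_C+4\delta$ in each of the following cases.*

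1. *Both labels occur in each of $D_+$ and $D_-$, the mean labels of these two strata differ, and the numbers $m_{A_-}^+-m_{A_+}^-$ and $m_{A_+}^+-m_{A_-}^-$ are non-zero. If these numbers have the same sign, then $b$ has that sign.*
2. *All samples in $C$ have the same label $y$, and $D_-$ contains a sample. In this case $b$ has the sign of $y$.*

*In both cases, a sample in $B$ is a support vector if and only if $y_ib<0$.*

**Proof** In the first case, $G_{D_\pm}$ has slope at most $-1$ everywhere, and its zero is $\rho_{D_\pm}$ times the mean label of $D_\pm$. The two mean labels are distinct fractions whose denominators sum to at most $n$, so they differ by at least $4n^{-2}$. Lemma 7 gives

$$|u|=N^4|t_{D_+}-t_{D_-}|\ge N^4(4n^{-2}-10N^{-5})\ge N^2.$$

Suppose that $u>0$; otherwise exchange the roles of $A_+$ and $A_-$. For $|t|\le3$ we have $t+u>\rho_C$ and $t-u<-\rho_C$. Therefore

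$$\big|G(t)-(m_{A_-}^+-m_{A_+}^-)\,u\big|\le5n\le5N.$$

Thus, on all of $[-3,3]$, the function $G$ has the sign of $m_{A_-}^+-m_{A_+}^-$ and absolute value greater than $1$. Since $G$ is non-increasing and $|G(b)|<1$, the number $b$ has the same sign and $|b|>3$.

In the second case, suppose that $y=1$; the other sign is symmetric. Then $c_i\ge0$ on $C$, so $w_{\varphi_1}\ge0$. The bound on $G_{D_-}(t_{D_-})$ gives

$$b\ge t_{D_-}\ge\rho_C+N^{-4}-5N^{-5}>\rho_C+4\delta.$$

The last claim follows from the second assertion of Lemma 7. ∎

### 3.3 Proof of Theorem 2

Let $X_n$ be the set of $x$ with $e_Q(x)=1$ for some tile $Q$ in the stratum $B$ of a clean active cell. The cell $C_r$, the active cells that are not clean, and the strata $A$ and $D$ have total volume $O(2^{-g})$. The parts of the tiles on which $e_Q\ne1$ have total volume at most $n^{-3}$. Hence $P_X(X_n)\to1$.

Fix a point $x$ with the property in Definition 1 and with $p_1(x)+p_{-1}(x)>0$. Consider those $n$ for which $x\in X_n$, and let $C$ be the active cell containing $x$. Its diameter tends to zero. By (4), each of its strata satisfies

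$$\frac{m_W^\pm}{n|W|}\to p_{\pm1}(x)\quad\text{in probability}.\tag{10}$$

If one of the two densities vanishes near $x$, the hypothesis of the second case of Lemma 8 holds with probability tending to one.

Otherwise $0<\eta(x)<1$, and we check the hypothesis of the first case. By (10), both labels occur in $D_+$ and in $D_-$ with probability tending to one. It remains to exclude three equalities. Condition on all inputs and on the labels outside $W$, where $W=D_+$ for the equality of the mean labels and $W=A_+$ for the other two. Each equality then prescribes a single value of $m_W^+$. This count is a sum of independent Bernoulli variables whose parameters are close to $\eta(x)$ and whose number tends to infinity in probability. By the Berry–Esseen theorem, the probability of any single value tends to zero.

So one of the two cases applies with probability tending to one. If $\eta(x)\ne1/2$, then (10) and $|A_+|=|A_-|$ show that the sign given by Lemma 8 is that of $2\eta(x)-1$, again with probability tending to one. These statements remain true conditionally on $x_1=x$, since a sample placed in $B$ does not enter the counts of the other strata and changes those of $B$ by one. We now integrate over $x$, using dominated convergence and (6).

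Let $x$ be an independent test point. Its tile contains a sample with probability $O(n^{-2})$. If it contains none, then $w_{e_Q}=0$, and Lemma 7 gives $|F(x)-b|\le2\delta$. Hence the probability that $\eta(x)\ne1/2$ and $f(x)$ has the wrong sign tends to zero. This proves the first assertion.

Taking $x=x_1$ and using the last claim of Lemma 8, we see that the expected fraction of exceptions in the third assertion tends to zero.

For the second assertion, let $\sigma_i$ be the proportion of support vectors among the samples in the stratum of $x_i$ if $x_i\in X_n$, and let $\sigma_i:=0$ otherwise. On $E_n$, the number of support vectors in $X_n$ is $\sum_i\sigma_i$. Lemma 8 and (10) give

$$\mathbb E\,\big|\sigma_1-\min\{\eta(x_1),1-\eta(x_1)\}\big|\to0.$$

This includes the case $\eta(x_1)=1/2$, where either sign of $b$ gives the limiting proportion $1/2$. The law of large numbers and $P_X(X_n)\to1$ finish the proof. ∎

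### 3.4 Effective Dimension and Uniform Convergence

From now on $X$ is a compact metric space and $L$ is convex and admissible. Put $\ell:=\max_yL(y,0)$.

By admissibility, the right derivative of $C_L(\alpha,\cdot)$ at $0$ is negative for $\alpha>1/2$, and the left derivative is positive for $\alpha<1/2$. Let $\alpha\to1/2$ and use convexity and (F2). It follows that $L(y,\cdot)$ is differentiable at $0$, with derivative $-\gamma y$ for some $\gamma>0$.

Let $\|\cdot\|$ and $\Phi$ denote the norm and the feature map of the rescaled kernel $k_n/(2n\lambda_n)$. For a training set $T$ of any size, let $f_T$ minimize

$$J_T(f):=\tfrac12\|f\|^2+\sum_{(x_i,y_i)\in T}L(y_i,f(x_i)).$$

For $|T|=n$ this agrees with our earlier notation. By (F1) and comparison with $f=0$,

$$f_T=\sum_ic_i\Phi(x_i),\qquad c_i\in-\partial L(y_i,f_T(x_i)),\qquad J_T(f_T)\le\ell\,|T|.\tag{11}$$

We use a variant of the effective dimension (see Zhang, 2005). For points $x_1,\dots,x_N$ whose Gram matrix has eigenvalues $\sigma_j$, put

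$$\mathcal D:=\min_V\Big\{\dim V+\sum_{i=1}^N\operatorname{dist}(\Phi(x_i),V)^2\Big\}=\sum_j\min\{1,\sigma_j\}.$$

Here $V$ runs over finite-dimensional subspaces, and the equality is the Eckart–Young theorem. Let $\mathcal D_n(\mu,N)$ be the expectation of $\mathcal D$ for $N$ independent points with law $\mu$.

For independent points $z_1,\dots,z_m$ with law $\mu$, define

$$\Delta^\mu_{n,m}(x):=\mathbb E\min\big\{1,\operatorname{dist}\big(\Phi(x),\operatorname{span}\{\Phi(z_1),\dots,\Phi(z_m)\}\big)^2\big\}$$

and $\Delta_{n,m}(\mu):=\int\Delta^\mu_{n,m}\,d\mu$. These quantities are non-increasing in $m$. Take for $V$ the above span, enlarged by all $\Phi(x_i)$ at distance greater than $1$ from it. This gives

$$\mathcal D_n(\mu,N)\le m+N\Delta_{n,m}(\mu).\tag{12}$$

**Lemma 9** *Let $\psi:X\times Y\times\overline{\mathbb R}\to\mathbb R$ be bounded, measurable, and continuous in its last variable. For all $P$ and $R,\varepsilon>0$ there is a $\theta>0$ such that $1+\mathcal D_n(P_X,N)\le\theta N$ implies*

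$$\mathbb E\sup_{\|f\|^2\le RN}\Big|\frac1N\sum_{i=1}^N\psi(x_i,y_i,f(x_i))-\mathbb E_P\psi(x,y,f(x))\Big|\le\varepsilon.$$

*If $\psi$ does not depend on $x$, then $\theta$ does not depend on $P$.*

**Proof** Fix the inputs, an optimal $V$ and $\delta\in(0,1)$. Write $f=f_V+f_\perp$ with $f_V\in V$ and $f_\perp\perp V$.

The set of vectors $(f_\perp(x_i))_i$ has Gaussian width at most $\sqrt{RN\mathcal D}$. By Sudakov's inequality (Ledoux and Talagrand, 1991), it has a Euclidean $\delta\sqrt N$-net of logarithmic size $O(R\mathcal D/\delta^2)$.

For a fixed net point $h$, the vectors $(\tanh(v(x_i)+h_i))_i$, $v\in V$, form a class of pseudo-dimension at most $\dim V\le\mathcal D$. They therefore have a $\delta$-net of logarithmic size $O((1+\mathcal D)\log(2/\delta))$ in the normalized $\ell_1$-norm (Haussler, 1992). Altogether, the vectors $(\tanh f(x_i))_i$ are covered by $\exp(K(1+\mathcal D))$ sets of normalized $\ell_1$-diameter at most $4\delta$, where $K=K(R,\delta)$.

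Let $\omega(x,y)$ be the modulus of continuity of $\psi(x,y,\cdot)$ at $\bar d$-distance $\sqrt\delta$. Then

$$|\psi(x,y,s)-\psi(x,y,t)|\le\omega(x,y)+2\|\psi\|_\infty\,\bar d(s,t)/\sqrt\delta.$$

Symmetrization, the maximal inequality for finitely many Rademacher sums, and Jensen's inequality bound the expectation in the lemma by

$$2\,\mathbb E_P\omega+16\|\psi\|_\infty\sqrt\delta+2\|\psi\|_\infty\sqrt{2K\theta}.$$

The first term tends to zero with $\delta$, uniformly in $P$ if $\psi$ does not depend on $x$. Choose first $\delta$ and then $\theta$. ∎

### 3.5 Consequences of Universal Consistency

For a marginal $\mu$, let $e_n(\mu):=\Pr(f_T(x)<0)$. Here $T$ consists of $n$ samples with marginal $\mu$ and $\eta\equiv3/4$, and $x$ is an independent point with law $\mu$. Both universal consistency and (3) imply

$$e_n(\mu)\to0\quad\text{for every }\mu.\tag{13}$$

Given $z_1,\dots,z_m$, call an index $a$ *$\theta$-isolated* if the squared distance from $\Phi(z_a)$ to the span of the other $\Phi(z_b)$ is at least $\theta$.

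**Lemma 10** *For every $\theta\in(0,1)$ there is a $\beta>0$ such that the following holds for all large $n$. If $m=\lceil\theta n\rceil$ and at least $\theta m$ indices are $\theta$-isolated, then the empirical measure $\nu$ of $z_1,\dots,z_m$ satisfies $e_n(\nu)\ge\beta$.*

**Proof** Put $q:=\theta e^{-2/\theta}$, $M:=8\ell/(\gamma q)$ and $K:=\max\partial L(-1,M)$. Fix an integer $j>(K+M/\theta)/\gamma$.

We sample from $\nu$ by drawing indices. Let $T'$ consist of $n-j$ samples, and let $a$ be an independent uniform index. Denote by $f$ and $f'$ the solutions for $T'$ together with one copy and with $j$ copies of $(z_a,-1)$, respectively.

With probability at least $\theta(1-1/m)^n\ge q$, the index $a$ is isolated and does not occur in $T'$. By (11) and exchangeability, the expected loss at the last point of a random training set is at most $\ell$. Hence $\frac14\mathbb EL(-1,f(z_a))\le\ell$. Since $L(-1,t)\ge\gamma t$, we get $\Pr(f(z_a)>M)\le q/2$. So, with probability at least $q/2$, the index $a$ is isolated, does not occur in $T'$, and satisfies $f(z_a)\le M$.

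We claim that $f'(z_a)<0$ on this event. Suppose not, and let $c$ and $c'$ be the total coefficients of $\Phi(z_a)$ in $f$ and $f'$. By (11), $c\ge-K$ and $c'\le-j\gamma$, so $c-c'>M/\theta$. On the other hand,

$$\theta(c-c')^2\le\|f-f'\|^2\le(c-c')\big(f(z_a)-f'(z_a)\big)\le(c-c')M.$$

The first inequality is isolation. For the second, expand $\langle f-f',f-f'\rangle$ using (11). The samples of $T'$ contribute non-positive terms, because subdifferentials are monotone. This contradiction proves the claim.

Now let $z_a$ be the test point, and sum over the possible positions of the $j$ copies in a training set of size $n$. These events are disjoint, so

$$e_n(\nu)\ge\binom nj(4m)^{-j}\,\frac q2\ge(4j)^{-j}\,\frac q2=:\beta.\qquad∎$$

**Lemma 11** *Assume (13). Let $X'\subset X$ be closed and non-empty, and let $\theta\in(0,1)$. Then the probability measures on $X'$ contain a dense open set on which*

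$$\limsup_n\Delta_{n,\lceil\theta n\rceil}(\mu)\le2\theta.$$

**Proof** For fixed labels, $f_T(x)$ is continuous in $x$ and in the inputs of $T$, because $J_T$ is strongly convex and $\Phi$ is continuous. The condition $f_T(x)<0$ is therefore open, and $e_n$ is lower semicontinuous.

With $\beta$ from Lemma 10, the sets

$$\mathcal M_l:=\{\mu:e_n(\mu)\le\beta/2\text{ for all }n\ge l\}$$

are closed. By (13), they cover the compact metrizable space of probability measures on $X'$. By Baire's theorem, the union of their interiors is dense.

Let $\mu$ be an interior point of $\mathcal M_l$. The empirical measure of $m=\lceil\theta n\rceil$ independent points with law $\mu$ belongs to $\mathcal M_l$ with probability tending to one. When it does, and $n$ is large, Lemma 10 shows that fewer than $\theta m$ indices are isolated. So a given index is isolated with probability at most $\theta+o(1)$. Hence $\Delta_{n,m}(\mu)\le\Delta_{n,m-1}(\mu)\le2\theta+o(1)$. ∎

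**Lemma 12** *Assume (13). For every $\mu$,*

$$\lim_{u\to\infty}\ \limsup_{n\to\infty}\ \frac{\mathcal D_n(\mu,un)}{un}=0.$$

**Proof** By (12), it suffices to show that $\inf_{j\in\mathbb N}\limsup_n\Delta_{n,jn}(\mu)=0$. Otherwise there are $c>0$ and $n_j\to\infty$ such that the functions $h_j:=\Delta^\mu_{n_j,jn_j}$ satisfy $\int h_j\,d\mu\ge2c$. Along a subsequence they converge weakly in $L_2(\mu)$ to some $h$, and $G:=\{h\ge c\}$ has positive measure.

Let $X'$ be the support of the restriction of $\mu$ to $G$. The probability measures with a bounded $\mu$-density vanishing outside $G$ are dense among those on $X'$. Hence one of them, say $\nu$, satisfies the conclusion of Lemma 11 with $\theta:=c/4$.

By rejection sampling, $jn_j$ independent points with law $\mu$ contain $\lceil\theta n_j\rceil$ independent points with law $\nu$, with probability tending to one. Therefore

$$\Delta_{n_j,\lceil\theta n_j\rceil}(\nu)\ge\int h_j\,d\nu-o(1)\to\int h\,d\nu\ge c>2\theta,$$

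which is a contradiction. ∎

Under (3), we can pass from $un$ points back to $n$ points.

**Proposition 13** *If (3) holds for every $P$, then $\mathcal D_n(\mu,n)=o(n)$ for every $\mu$.*

**Proof** Let $P$ have marginal $\mu$ and $\eta\equiv\alpha$, where $\alpha\in(1/2,3/4)$ is such that $F_L^*(\alpha)$ is a single point $t^*$. By (F2), $\alpha$ can be taken arbitrarily close to $1/2$.

*Step 1: the training loss is not below the optimal risk.* Put $\psi:=\min\{L,4\ell\}$. It is uniformly continuous on $Y\times\mathbb R$. Moreover, $\mathbb E_P\psi(y,f(x))\ge C_L(\alpha,t^*)$ for every $f$, because a truncated term alone contributes at least $\ell\ge C_L(\alpha,t^*)$ to the conditional risk.

Take independent training sets $T_0,T_1,\dots,T_u,T_1',\dots,T_u'$ of size $n$, and put

$$F:=f_{T_0}+\sum_{l=1}^u\big(f_{T_l}-f_{T_l'}\big).$$

The summands are independent and the differences are centred. So (11) gives $\mathbb E\|F\|^2\le6\ell un$.

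Let $x$ be an input of $T_l$, where $l\ge1$. Then $F(x)-f_{T_l}(x)$ is a sum of $u$ decision functions minus a sum of $u$ others, evaluated at $x$, and all of them are independent of $x$. By (3), each value tends to $t^*$ in probability. Hence $F(x)-f_{T_l}(x)\to0$ in probability for fixed $u$.

Consequently, the expected average of $\psi(y_i,f_T(x_i))$ over $T$ differs by $o(1)$ from the expected average of $\psi(y_i,F(x_i))$ over the $un$ samples of $T_1,\dots,T_u$. Given $R,\varepsilon>0$, choose $u$ so large that, by Lemma 12, Lemma 9 applies with $N=un$ for all large $n$. Since $\Pr(\|F\|^2>Run)\le6\ell/R$, the second average is at least $C_L(\alpha,t^*)-6\ell^2/R-\varepsilon$. As $R$ and $\varepsilon$ are arbitrary and $\psi\le L$,

$$\limsup_n\frac1n\,\mathbb E\big(J_T(0)-J_T(f_T)\big)\le C_L(\alpha,0)-C_L(\alpha,t^*)=:\epsilon(\alpha).\tag{14}$$

The point $0$ minimizes $C_L(1/2,\cdot)$, and $\min_tC_L(\alpha,t)$ is concave in $\alpha$. Hence $\epsilon(\alpha)\to0$ as $\alpha\to1/2$.

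*Step 2: the coefficients are close to $\gamma y_i$.* Since $\|f_T\|^2=\sum_ic_if_T(x_i)$, we have

$$J_T(0)-J_T(f_T)=\tfrac12\|f_T\|^2+\sum_iB_i,\qquad B_i:=L(y_i,0)-L(y_i,f_T(x_i))-c_if_T(x_i).$$

By (11), $B_i\ge L(y_i,0)-L(y_i,t)-c_it$ for all real $t$. In particular, $B_i\ge0$.

Given $\delta>0$, choose $t_0>0$ such that $|L(y,t)-L(y,0)+\gamma yt|\le\delta t_0/2$ for $t=\pm t_0$ and both $y$. Then $B_i\ge\delta t_0/2$ on the set $I_\delta:=\{i:|c_i-\gamma y_i|>\delta\}$. From (14) we obtain

$$\limsup_n\frac1n\,\mathbb E\big(\|f_T\|^2+\delta t_0|I_\delta|\big)\le2\epsilon(\alpha).\tag{15}$$

*Step 3: this forces a small effective dimension.* Suppose that $\mathcal D_n(\mu,n)\ge4\theta n$ for some $\theta>0$ and infinitely many $n$, and consider only these $n$. With probability at least $2\theta$ we have $\mathcal D\ge2\theta n$. On this event, at least $\theta n$ eigenvalues of the Gram matrix are at least $\theta$.

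Let $\Pi$ be the orthogonal projection onto the corresponding eigenspaces. For $I\subset\{1,\dots,n\}$, put $W_I:=\ker\Pi+\mathbb R^I$, where $\mathbb R^I$ consists of the vectors supported on $I$. If $|I|\le\theta n/2$, then $W_I$ has codimension at least $\theta n/2$.

The labels are independent of each other and of the inputs, with variance at least $3/4$. So, given the inputs, $\mathbb E\operatorname{dist}(y,W_I)^2\ge3\theta n/8$. A convex $1$-Lipschitz function of independent variables in $[-1,1]$ has sub-Gaussian tails with absolute constants (Talagrand, 1995). Hence, for an absolute constant $c_0>0$ and large $n$,

$$\Pr\big(\operatorname{dist}(y,W_I)\le\sqrt{\theta n}/2\ \big|\ x_1,\dots,x_n\big)\le e^{-c_0\theta n}.$$

By a union bound there is a $\kappa>0$, depending only on $\theta$, such that with probability at least $2\theta-o(1)$,

$$\operatorname{dist}(y,W_I)>\sqrt{\theta n}/2\quad\text{for all }|I|\le\kappa n.\tag{16}$$

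Now take $\delta:=\gamma\sqrt\theta/4$. Since $\theta\|\Pi c\|_2^2\le\|f_T\|^2$, we have

$$\gamma\operatorname{dist}(y,W_{I_\delta})\le\delta\sqrt n+\|f_T\|/\sqrt\theta.$$

Choose $\alpha$ close enough to $1/2$. By (15), for large $n$, the inequalities $|I_\delta|\le\kappa n$ and $\|f_T\|\le\delta\sqrt{\theta n}$ then hold together with probability at least $1-\theta$. They imply $\operatorname{dist}(y,W_{I_\delta})\le\sqrt{\theta n}/2$, which is incompatible with (16). Since $(1-\theta)+2\theta>1$, this is a contradiction. ∎

### 3.6 Proofs of the Lower Bounds

**Proof of Theorem 3** For the hinge loss, (11) gives $y_ic_i\in[0,1]$ and $L(y_i,f_T(x_i))=y_ic_i(1-y_if_T(x_i))$. If $P_X$ is non-atomic, the inputs are almost surely distinct. With $\psi:=\min\{L,2\}$, we therefore have

$$\#SV(f_T)\ge\sum_iy_ic_i=\|f_T\|^2+\sum_iL(y_i,f_T(x_i))\ge\sum_i\psi(y_i,f_T(x_i)).\tag{17}$$

Since $\psi(1,t)+\psi(-1,t)=2$ for all $t$, every $f$ satisfies $\mathbb E_P\psi(y,f(x))\ge2\mathcal R_P$.

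Let $\theta$ be given by Lemma 9 for this $\psi$, for $R=2$ and for $\varepsilon$. We may assume $\theta<1$. Let $\mathcal U_\varepsilon$ be the set given by Lemma 11 for $X'=X$ and $\theta/4$. For $P_X\in\mathcal U_\varepsilon$, inequality (12) yields $1+\mathcal D_n(P_X,n)\le\theta n$ for large $n$. As $\|f_T\|^2\le2n$, Lemma 9 and (17) give the assertion. ∎

**Proof of Theorem 4** By Proposition 13, Lemma 9 now applies with $N=n$ and $R=2\ell$ for every $P$ and every accuracy. The claim for the hinge loss thus follows from (17).

For a general loss and $\delta>0$, put

$$\psi_\delta(x,y,t):=\mathbf 1_{X_{cont}}(x)\min\{1,\bar d(t,Z_y)/\delta\},$$

where the distance to the empty set is infinite. If $\psi_\delta(x_i,y_i,f_T(x_i))>0$, then $c_i\ne0$ by (11), and almost surely $x_i$ occurs only once in $T$. Hence $\#SV(f_T)\ge\sum_i\psi_\delta(x_i,y_i,f_T(x_i))$. By Lemma 9,

$$\#SV(f_T)/n\ge\mathbb E_P\psi_\delta(x,y,f_T(x))-o_P(1).\tag{18}$$

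For $(x,y)\in S$, the sets $F_L^*(\eta(x))$ and $Z_y$ have positive $\bar d$-distance. Indeed, their closures could only meet at an infinite point. If they met at $+\infty$, then (F2) and admissibility would force $y=1$ and $\eta(x)=1$. But then $\emptyset\ne Z_1\subset F_L^*(1)$, contrary to $(x,y)\in S$. The point $-\infty$ is treated in the same way.

By the triangle inequality and (3), the contribution of $S$ to the right side of (18) is at least

$$\int_S\min\big\{1,\bar d\big(F_L^*(\eta(x)),Z_y\big)/\delta\big\}\,dP-o_P(1).$$

The integral tends to $P(S)$ as $\delta\to0$.

Finally, suppose that $F_L^*(1/2)$ meets both $Z_1$ and $Z_{-1}$. Then $S$ contains no point with $\eta(x)=1/2$. The closed sets $Z_1\subset(0,\infty)$ and $Z_{-1}\subset(-\infty,0)$ have positive distance. So, for small $\delta$, we have $\psi_\delta(x,1,t)+\psi_\delta(x,-1,t)\ge1$ for all $x\in X_{cont}$ and all $t$. The set $X_{cont}\cap\{\eta=1/2\}$ therefore contributes at least half of its measure to (18). Adding the two contributions gives $\mathcal S_{L,P}$. ∎
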